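\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of $\mathcal{L}_2$ Stability for Quantized
Event-Triggered Two-Dimensional Feedback Systems Using Passivity Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Yan, Su, Gupta and Antsaklis
on two-dimensional (2-D) feedback systems over a digital network. The theorem
concerns two discrete input-feedforward output-feedback passive (IF-OFP)
systems on a bounded spatial domain. It asserts a finite $\mathcal{L}_2$-gain,
up to the energy stored in the boundary data, when the passivity levels exceed
explicit quantization losses and transmissions follow a prescribed triggering
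rule. First, the outputs are frozen, and one inequality bounds the cost of
changing the input in the supply. Next, this inequality removes the hold and
the two quantizers, leaving the ideal loop. Then, the external inputs are
restored in a single estimate. The resulting hypotheses are slightly weaker
than the original ones. One constant is misprinted in the original statement;
we read it as in the original proof, and show by an example that this
correction is necessary.
\end{abstract}

\begin{IEEEkeywords}
Two-dimensional systems, passivity levels, quantization, event-triggering.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Signals indexed by both position and time occur in heat exchangers, chemical
reactors and repetitive processes, and they are commonly described by the
two-dimensional (2-D) state-space model of Roesser \cite{Roesser75}. When such
a process is controlled through a digital network, the controller sees only a
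sampled, quantized and intermittently refreshed copy of its output.
Dissipativity \cite{Willems72} is well suited to this situation, since it
describes each component by an energy inequality.

For 1-D systems, quantization is often handled by a sector bound \cite{Fu05},
and the loss of passivity under sampling and quantization is quantified in
\cite{Xu18}. Event-triggered loops are studied by passivity methods in
\cite{Yu13}, \cite{Zhu14}, \cite{Rahnama16}. Yan, Su, Gupta and Antsaklis
\cite{Yan20} carried this approach over to nonlinear 2-D systems; see also
\cite{Yang21} for a later co-design of the trigger and the controller for
Roesser models. The main result of \cite{Yan20}, its Theorem~4, gives a finite
$\mathcal{L}_2$-gain for a loop consisting of a sampled plant, a controller,
two quantizers and an event-triggered hold.

The proof in \cite[Appendices E and F]{Yan20} is the only one we know. Like
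the 1-D argument in \cite{Rahnama16}, it substitutes the network equations
into the total supply and computes closed-loop $QSR$ matrices. A first
expansion, for the quantizers, leaves eight error terms. A second, for the
hold, leaves four more. These couple the network errors with the outputs and
the external inputs, and they are removed by separate estimates followed by
three completions of squares.

The contribution of this work is a proof that needs neither expansion and no
closed-loop matrices. We freeze the outputs along a trajectory and regard each
supply as a function of its input alone. The hold and the quantizers then
become three instances of one operation, a change of that input, and one
inequality bounds the cost of each. The external inputs play no part until the
last step, where a crude bound suffices. As a by-product, three terms in the
hypotheses of \cite{Yan20} turn out to be unnecessary. As in
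\cite[Theorem~4]{Yan20}, the passivity levels of the sampled plant are given.
Theorems~1 and~2 of that paper, which estimate such levels, are neither used
nor reproved here.

The ingredients are classical, and only their arrangement is claimed as new.
Our inequality is a form of Young's inequality, and the same square is
completed for the triggering error in \cite{Rahnama16} and \cite{Yan20}.
Passivity losses are accounted for stage by stage in \cite{Xu18}. The
cancellation in the ideal loop is that of the passivity theorem
\cite{Desoer75}. Proving a strict inequality without external inputs and then
perturbing it is the usual argument of graph separation and integral quadratic
constraints \cite{Safonov80}, \cite{Teel96}, \cite{Megretski97}. No result of
these works is invoked in the proof.

Section~\ref{sec:back} describes the loop. Section~\ref{sec:main} states the
inequality and the stability theorem. Section~\ref{sec:ex} contains two
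examples, and Section~\ref{sec:concl} concludes. The complete proofs form the
Appendix.

\textbf{Notation:} The Euclidean norm is $|\cdot|$. For positive integers
$N_1,N_2$ and vector-valued arrays $a,b$, we write
\[
\ip{a}{b}=\sum_{i=0}^{N_1-1}\sum_{j=0}^{N_2-1}a^T(i,j)b(i,j),
\qquad \|a\|^2=\ip{a}{a}.
\]
All signals in the loop are discrete, so we omit the hats that mark sampled
signals in \cite{Yan20}. Formulas and numbers quoted from \cite{Yan20} refer
to its arXiv version.

\section{Backgrounds}
\label{sec:back}

\subsection{Preliminaries}

A discrete 2-D system with input and output in $\mathbb{R}^m$ has the form
\begin{equation}
\label{eq:sys}
\left\{\begin{aligned}
x_h(i+1,j)&=f_h(x_h(i,j),x_v(i,j),u(i,j))\\
x_v(i,j+1)&=f_v(x_h(i,j),x_v(i,j),u(i,j))\\
y(i,j)&=g(x_h(i,j),x_v(i,j),u(i,j)),
\end{aligned}\right.
\end{equation}
with boundary data $x_h(0,j)$ and $x_v(i,0)$. Given storage functions
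$V_h,V_v\ge0$, let
\begin{align*}
\kappa&=\sum_{i=0}^{N_1-1}V_v(x_v(i,0))+\sum_{j=0}^{N_2-1}V_h(x_h(0,j)),\\
\eta&=\sum_{i=0}^{N_1-1}V_v(x_v(i,N_2))
+\sum_{j=0}^{N_2-1}V_h(x_h(N_1,j))-\kappa .
\end{align*}
Thus $\kappa$ is the energy in the boundary data, and $\eta\ge-\kappa$ is the
change of stored energy across the rectangle.

\begin{definition}
System \eqref{eq:sys} is \emph{input-feedforward output-feedback passive} with
levels $\rho,\nu\in\mathbb{R}$, written IF-OFP$(\rho,\nu)$, if there are
$V_h,V_v\ge0$ such that
\begin{equation}
\label{eq:ifofp}
\eta\le\ip{y}{u}-\rho\|y\|^2-\nu\|u\|^2
\end{equation}
for every trajectory and all $N_1,N_2$ within its domain.
\end{definition}

\subsection{Problem Formulation}

Let the spatial index range over $0\le i<N_1$, and let $j\ge0$ be time. The
subscripts $p$ and $c$ refer to the sampled plant and the controller.

\begin{assumption}
\label{as:main}
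The plant is IF-OFP$(\rho_p,\nu_p)$ and the controller is
IF-OFP$(\rho_c,\nu_c)$. For some $\delta_p,\delta_c\in[0,1)$ and all
$z\in\mathbb{R}^m$, the quantizers satisfy
\begin{equation}
\label{eq:sector}
|\mathcal{Q}_p(z)-z|\le\delta_p|z|,\qquad
|\mathcal{Q}_c(z)-z|\le\delta_c|z|.
\end{equation}
\end{assumption}

The componentwise logarithmic quantizers of \cite{Yan20} satisfy
\eqref{eq:sector}. Such a quantizer, of density $\theta\in(0,1)$, is odd and
maps $(\theta^n/(1+\delta),\,\theta^n/(1-\delta)]$ to $\theta^n$ for each
integer $n$, where $\delta=(1-\theta)/(1+\theta)$.

The loop has input $r=(r_p,r_c)$ and output $y=(y_p,y_c)$. It is closed by
\begin{equation}
\label{eq:loop}
\begin{aligned}
u_p&=r_p-s, & s&=\mathcal{Q}_c(y_c),\\
u_c&=r_c+v, & w&=\mathcal{Q}_p(y_p),
\end{aligned}
\end{equation}
where $v(i,j)=w(i,j_k)$ for $j_k\le j<j_{k+1}$ is the value last transmitted.
The first triggering instant is $j_1=0$, and $j_{k+1}$ is the least $j>j_k$
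for which
\begin{multline}
\label{eq:trigger}
\sum_{i=0}^{N_1-1}\Big|\epsilon\big(w(i,j)-w(i,j_k)\big)
+\frac{\nu_c}{\epsilon}w(i,j)\Big|^2\\
>\Big(\frac{\nu_c^2}{\epsilon^2}+\sigma\Big)\sum_{i=0}^{N_1-1}|w(i,j)|^2,
\end{multline}
or $\infty$ if there is none. Here $\sigma=-\theta_1q_1/(1+\delta_p)^2$, and
$\epsilon,\theta_1,q_1$ are design parameters. This is the rule of
\cite{Yan20}.

The problem is to prove a finite $\mathcal{L}_2$-gain, that is, a bound
\[
\|y\|^2\le\gamma\|r\|^2+\zeta
\]
along every trajectory of the loop and for every $N_2$. Here $\gamma$ is a
constant and, as in the proof in \cite{Yan20}, $\zeta$ is a fixed multiple of
the boundary energy $\kappa_p+\kappa_c$. If the total boundary energy is
finite, $\zeta$ can therefore be taken independent of $N_2$.

\section{Main Results}
\label{sec:main}

We first state the one inequality that is needed, and then the stability
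theorem. Both are proved in the Appendix.

\subsection{Change of Input in the Supply}

Fix an array $y$ and levels $\rho,\nu$, and regard the supply in
\eqref{eq:ifofp} as a function of the input:
\begin{equation}
\label{eq:W}
W(x)=\ip{y}{x}-\rho\|y\|^2-\nu\|x\|^2 .
\end{equation}
The array $x$ is arbitrary. It need not be an input that produces $y$.

\begin{lemma}
\label{lem:change}
For all arrays $x,d$ and all $t>0$,
\[
W(x-d)\le W(x)+t\|y\|^2+\Big(\frac1{4t}-\nu\Big)\|d\|^2+2\nu\ip{x}{d}.
\]
\end{lemma}

The last two terms involve only the signal $x$ entering a network device and
the error $d$ that the device commits. For a quantizer they are bounded by
\eqref{eq:sector}. For the hold they are bounded by the triggering rule.

\subsection{Stability of Quantized Event-triggered 2-D Systems}

For $\beta_1,\beta_2>0$, define the quantization losses
\begin{align*}
\ell_p&=(\delta_p^2+2\delta_p)|\nu_c|+\tfrac{\beta_2}{2}\delta_p^2,\\
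\ell_c&=(\delta_c^2+2\delta_c)|\nu_p|+\tfrac{\beta_1}{2}\delta_c^2,
\end{align*}
and put
\begin{align*}
q_1^*&=-(\rho_p+\nu_c)+\ell_p+\tfrac1{2\beta_1},\\
q_2^*&=-(\rho_c+\nu_p)+\ell_c+\tfrac1{2\beta_2}.
\end{align*}

\begin{theorem}
\label{thm:main}
Consider the loop \eqref{eq:loop}--\eqref{eq:trigger} under
Assumption~\ref{as:main}. Let $\beta_1,\beta_2,\epsilon>0$,
$\theta_1,\theta_2\in(0,1)$ and $q_1,q_2$ satisfy
\begin{equation}
\label{eq:hyp}
q_1^*\le q_1<0,\quad q_2^*\le q_2<0,\quad
\epsilon^2\ge-\nu_c-\frac1{4\theta_2q_2},
\end{equation}
and set $\mu=\min\{(1-\theta_1)|q_1|,(1-\theta_2)|q_2|\}$. Then there is
$\gamma>0$, independent of $N_1$ and $N_2$, such that every trajectory
satisfies
\begin{equation}
\label{eq:gain}
\|y\|^2\le\gamma\|r\|^2+\frac2\mu(\kappa_p+\kappa_c).
\end{equation}
The same bound holds if $w$ is transmitted at every step.
\end{theorem}

\begin{remark}
Theorem~4 of \cite{Yan20} is the case
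\begin{equation}
\label{eq:orig}
\begin{gathered}
q_1=q_1^*+\delta_p^2<0,\qquad q_2=q_2^*+\delta_c^2<0,\\
\epsilon^2=|\nu_c|-\nu_c-\frac1{4\theta_2q_2},
\end{gathered}
\end{equation}
and the offset in \eqref{eq:gain} is the one obtained there. The extra terms
$\delta_p^2$, $\delta_c^2$ and $|\nu_c|$ serve in \cite{Yan20} to absorb
products of the network errors with $r$. They are not needed when $r$ is
treated last. The final assertion of Theorem~\ref{thm:main} gives
\cite[Theorem~3]{Yan20}, on quantization alone, and it holds on the whole
quadrant because $\gamma$ does not depend on $N_1$. Our proof yields an
explicit $\gamma$, which we do not claim to be smaller than the value found in
the original proof.
\end{remark}

\begin{remark}
\label{rem:misprint}
The value of $q_2$ in \eqref{eq:orig} is the one used in Theorem~3 of
\cite{Yan20} and in the proof of its Theorem~4. The statement of that theorem
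prints instead
\[
q_2'=-(\rho_c+\nu_p)+(\delta_c^2+2\delta_c)|\nu_c|
+\big(\tfrac{\beta_1}{2}+1\big)\delta_p^2+\tfrac1{2\beta_2},
\]
in which two subscripts differ. Theorem~\ref{thm:main} covers this value too
whenever $q_2^*\le q_2'<0$. In general the statement with $q_2'$ is false, as
Section~\ref{sec:ex} shows.
\end{remark}

\section{Examples}
\label{sec:ex}

We first take the levels and parameters reported for the heat exchanger in
\cite[Section~IV]{Yan20}: $\rho_p=-1.317$, $\nu_p=-0.1$, $\rho_c=0.166$,
$\nu_c=1.5$, $\delta_p=\delta_c=0.04$, $\beta_1=36$ and $\beta_2=56$. Formula
\eqref{eq:orig} gives $q_1\approx-0.00031$ and $q_2\approx-0.0185$. The
printed value is $q_2'\approx0.096>0$, so that example already relies on the
correction in Remark~\ref{rem:misprint}. Theorem~\ref{thm:main} also admits
$q_1=q_1^*\approx-0.00191$, which makes the threshold $\sigma$ about six times
larger.

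Next, we show that $q_1,q_2'<0$ does not imply a finite gain. Sample the
scalar plant $\partial x/\partial z_2=-x+u_p$, $y_p=-\frac34x$, with a
zero-order hold and period $\ln2$ in the time variable $z_2$. The horizontal
state plays no role, and at each position
\[
x(i,j+1)=\tfrac12\big(x(i,j)+u_p(i,j)\big).
\]
This plant is IF-OFP$(\frac29,-\frac78)$ with $V_v=x^2$ and $V_h=0$, because
\[
y_pu_p-\tfrac29y_p^2+\tfrac78u_p^2
=\tfrac14(x+u_p)^2-x^2+\tfrac58(x-u_p)^2 .
\]
The controller $y_c=u_c$ is IF-OFP$(1,0)$. Use logarithmic quantizers with
$\delta_p=\frac1{10}$ and $\delta_c=\frac12$, so that $\mathcal{Q}_c$ maps
$(\frac29,\frac23]$ to $\frac13$. With $\beta_1=\beta_2=8$, the printed
formulas give
\[
q_1=-\tfrac{79}{720},\qquad q_2'=-\tfrac1{80},\qquad
\epsilon^2=20/\theta_2>\sigma .
\]

Take zero boundary data, $r_c=0$, $r_p(i,0)=-\frac23$, and $r_p(i,j)=0$ for
$j\ge1$. Then $w(i,0)=0$, $x(i,1)=-\frac13$ and $y_p(i,1)=\frac14$. By
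\eqref{eq:sector},
\[
w(i,1)\in[\tfrac9{40},\tfrac{11}{40}]\subset(\tfrac29,\tfrac23].
\]
Since $\nu_c=0$ and $\epsilon^2>\sigma$, rule \eqref{eq:trigger} transmits
this value. Hence $u_p(i,1)=-\frac13=x(i,1)$, and all signals are constant
from $j=1$ on. Thus $\|y_p\|^2=N_1(N_2-1)/16$ is unbounded in $N_2$, whereas
$\|r\|^2=4N_1/9$.

\section{Conclusion}
\label{sec:concl}

We have reproved the finite-gain theorem of \cite{Yan20} for IF-OFP 2-D
systems, with its misprint corrected and under the slightly weaker conditions
\eqref{eq:hyp}. With the outputs frozen, a single inequality accounts for the
hold and for both quantizers. The 2-D dynamics enter only through the lower
bound $-\kappa$ on each supply.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:change}}

\begin{IEEEproof}
By \eqref{eq:W},
\begin{equation}
\label{eq:diff}
W(x-d)-W(x)=-\ip{y}{d}+2\nu\ip{x}{d}-\nu\|d\|^2 .
\end{equation}
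So the right side of the claimed inequality exceeds the left side by
$\|2ty+d\|^2/(4t)\ge0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{IEEEproof}
Fix a trajectory and $N_2$. Let $W_p,W_c$ be the functions \eqref{eq:W} formed
from the output and the levels of the plant and of the controller. The hold
error $e=w-v$ satisfies
\begin{equation}
\label{eq:ball}
\Big\|\epsilon e+\frac{\nu_c}{\epsilon}w\Big\|^2
\le\Big(\frac{\nu_c^2}{\epsilon^2}+\sigma\Big)\|w\|^2,
\end{equation}
since at each time $j$ either \eqref{eq:trigger} fails, or $w$ is transmitted
and $e(\cdot,j)=0$. Expanding the square and using
$\|w\|\le(1+\delta_p)\|y_p\|$ gives
\begin{equation}
\label{eq:hold}
\epsilon^2\|e\|^2+2\nu_c\ip{w}{e}\le-\theta_1q_1\|y_p\|^2 .
\end{equation}

\emph{Removing the network.} Apply Lemma~\ref{lem:change} to the hold and the
two quantizers, with $(x,d,t)$ equal in turn to
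\[
(w,\,e,\,-\theta_2q_2),\quad
(y_p,\,y_p-w,\,\tfrac1{2\beta_2}),\quad
(-y_c,\,s-y_c,\,\tfrac1{2\beta_1}).
\]
In the first case use $\frac1{4t}-\nu_c\le\epsilon^2$ and \eqref{eq:hold}. In
the other two use $\|d\|\le\delta\|x\|$ and $|\ip{x}{d}|\le\delta\|x\|^2$,
with $\delta=\delta_p$ and $\delta=\delta_c$ respectively. This gives
\begin{align*}
W_c(v)&\le W_c(w)-\theta_2q_2\|y_c\|^2-\theta_1q_1\|y_p\|^2,\\
W_c(w)&\le W_c(y_p)+\tfrac1{2\beta_2}\|y_c\|^2+\ell_p\|y_p\|^2,\\
W_p(-s)&\le W_p(-y_c)+\tfrac1{2\beta_1}\|y_p\|^2+\ell_c\|y_c\|^2 .
\end{align*}
In the ideal loop the cross terms cancel:
\[
W_p(-y_c)+W_c(y_p)=-(\rho_p+\nu_c)\|y_p\|^2-(\rho_c+\nu_p)\|y_c\|^2 .
\]
Adding these four lines and using \eqref{eq:hyp},
\begin{multline}
\label{eq:strict}
W_p(-s)+W_c(v)\le(q_1^*-\theta_1q_1)\|y_p\|^2\\
+(q_2^*-\theta_2q_2)\|y_c\|^2\le-\mu\|y\|^2 .
\end{multline}

\emph{Restoring the inputs.} By \eqref{eq:sector}, \eqref{eq:ball} and the
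triangle inequality, $\|(s,v)\|\le L\|y\|$ with
$L=2(1+2|\nu_c|/\epsilon^2+\sqrt\sigma/\epsilon)$. Put
$\bar\nu=\max\{|\nu_p|,|\nu_c|\}$ and $C=1+2\bar\nu L$. By \eqref{eq:diff} and
the Cauchy--Schwarz inequality, adding $r_p$ and $r_c$ to the arguments on the
left of \eqref{eq:strict} increases that side by at most
$C\|y\|\|r\|+\bar\nu\|r\|^2$. The new arguments are the true inputs $u_p,u_c$,
so \eqref{eq:ifofp} applies:
\begin{align*}
-(\kappa_p+\kappa_c)&\le W_p(u_p)+W_c(u_c)\\
&\le-\mu\|y\|^2+C\|y\|\|r\|+\bar\nu\|r\|^2\\
&\le-\frac\mu2\|y\|^2+\Big(\frac{C^2}{2\mu}+\bar\nu\Big)\|r\|^2 .
\end{align*}
This is \eqref{eq:gain} with $\gamma=C^2/\mu^2+2\bar\nu/\mu$. If $w$ is
transmitted at every step, then $e=0$, so \eqref{eq:ball} holds and the same
proof applies.
\end{IEEEproof}

\end{document}
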